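# Large subsets of an arbitrary dissimilarity on which single-linkage clustering has bounded chaining-length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertrand and Diatta measure the chaining of a single-link hierarchy by the path length $\ell$ at which all its clusters become Apresjan clusters of the path-based dissimilarity $\delta_\ell$. We ask how many of $n$ objects can always be retained if the single-link hierarchy of the retained objects must have chaining-length at most $\ell$. First, we prove that for every $k\ge1$, every dissimilarity has a subset of size $\exp\big(c_k(\log n)^{k/(k+1)}\big)$ in which every connected component of every threshold graph has diameter at most $14k-6$. The connecting paths lie inside the subset, and no triangle inequality is assumed. Second, we construct Euclidean distances which show that this form of bound cannot be improved. For each fixed $\ell\ge8$, the answer is therefore $\exp\big((\log n)^{1-\Theta(1/\ell)}\big)$. It exceeds every power of $\log n$ and is smaller than every power of $n$.

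*Keywords:* Single-link hierarchy, Chaining-length, Apresjan hierarchy, Path-based dissimilarities, Ramsey theory

## 1. Introduction

Single-linkage clustering puts two objects in the same cluster as soon as a path of small steps joins them, however long that path is. Bertrand and Diatta [3] recently turned this chaining effect into a parameter. Given a dissimilarity $\delta$, let $\delta_\ell(x,y)$ be the least possible value of the largest step along a path of at most $\ell$ steps from $x$ to $y$ (cf. [14]). They proved that the Apresjan hierarchies [1] of $\delta_1,\delta_2,\dots$ increase to the single-link hierarchy of $\delta$. The index $\overline\lambda(\delta)$ at which that hierarchy is reached is the largest *chaining-length* of its clusters. It is at most the index $r(\delta)$ at which $\delta_\ell$ becomes an ultrametric, a quantity also studied in [10].

A common remedy for chaining is to discard some objects and cluster the others. This leads to the following question, which we have not found in the literature. *How many objects can always be retained, if the restriction of $\delta$ to them must satisfy $\overline\lambda\le\ell$, or $r\le\ell$?* The difficulty is that discarding an object may destroy a short path as well as a long one.

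Several known results are close to this question. For a single graph, ball growing gives an induced subgraph on $n^{1-O(1/\ell)}$ vertices whose components have diameter at most $\ell$ (see e.g. [7]), but we must treat all thresholds at once. Every metric has a subset of size $n^{1-O(1/D)}$ which is within a factor $D$ of an ultrametric [2, 8]. This does not control chaining, since every ordering of the pairs occurs for a metric with values in $[1,1+\varepsilon]$. The canonical Ramsey theorem for edge-orderings gives subsets with $r\le2$, but their size is only a power of $\log\log n$ [9].

The closest work concerns hop-constrained embeddings [6, 5, 13]. Filtser's Theorem 2 in [5], applied to widely spaced weights, gives a subset of size $\Omega(n^{1-1/k})$ whose clusters are connected by paths of length $O(k\log\log n)$. These paths may go through discarded objects, so they do not bound the chaining-length of the retained ones (cf. Example 1).

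Throughout, logarithms are in base 2. We prove:

- Every dissimilarity on $n$ objects has a subset $X$ with $r(\delta|_X)\le14k-6$ and $\log|X|\ge4^{-k-2}(\log n)^{1-1/(k+1)}$ (Theorem 8, the main result);
- For some Euclidean distances, $r(\delta|_X)\le\ell$ implies $\log|X|\le50\,\ell^{3/2}(\log n)^{1-1/(2\ell+1)}$ (Theorem 12);
- Bounds of the same form hold for $\overline\lambda$ (Corollary 13).

Section 2 fixes the notation and compares $\overline\lambda$ with $r$. Section 3 introduces the pieces from which the subset is assembled, and Section 4 assembles them. Section 5 gives the construction for the upper bound, and Section 6 lists what remains open.

## 2. Background

Let $S$ be a finite set of size $n\ge2$. A *dissimilarity* on $S$ is a symmetric map $\delta:S\times S\to\mathbb R^+$ which vanishes on the diagonal. It is *tie-free* if its values on the two-element subsets are positive and distinct. For nonempty $A,B\subseteq S$, we write $\delta(A,B)=\min\{\delta(a,b)\mid a\in A,\ b\in B\}$.

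For $X\subseteq S$ and $\alpha\ge0$, the *threshold graph* $\Gamma_X(\alpha)$ has vertex set $X$, and $xy$ is an edge iff $\delta(x,y)\le\alpha$. The components of the graphs $\Gamma_S(\alpha)$, together with the singletons, form the *single-link hierarchy* $\mathcal H_{\rm SL}(\delta)$. The value $\delta_\ell(x,y)$ is the least $\alpha$ such that $x$ and $y$ are at distance at most $\ell$ in $\Gamma_S(\alpha)$.

A nonempty set $C$ is an *Apresjan cluster* of $\delta$ if $\delta(x,y)<\delta(x,z)$ for all $x,y\in C$ and $z\notin C$. Let $\mathcal H_\ell(\delta)$ be the set of Apresjan clusters of $\delta_\ell$. Let $\overline\lambda(\delta)$ be the least $\ell\ge1$ such that $\mathcal H_\ell(\delta)$ contains all the components of all the graphs $\Gamma_S(\alpha)$, and let $r(\delta)$ be the least $\ell\ge1$ such that $\delta_\ell=\delta_{\ell+1}$.

**Theorem 1.** [3, Propositions 20, 21 and Corollary 28] *For every dissimilarity $\delta$:*

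(i) *$r(\delta)\le\ell$ iff $\delta_\ell$ equals $\delta_{n-1}$, the subdominant ultrametric of $\delta$.*

(ii) *$\mathcal H_1(\delta)\subseteq\mathcal H_2(\delta)\subseteq\dots\subseteq\mathcal H_{\rm SL}(\delta)$, and $\overline\lambda(\delta)\le r(\delta)$.*

**Definition 1.** A subset $X$ is *$\ell$-short* if, for all $\alpha\ge0$, each component of $\Gamma_X(\alpha)$ has diameter at most $\ell$.

By Theorem 1 (i), a subset $X$ with $|X|\ge2$ is $\ell$-short iff $r(\delta|_X)\le\ell$.

**Example 1.** On $\{0,1,\dots,m\}$, let $\delta(0,i)=1$ and $\delta(i,i+1)=2$ for $i\ge1$, and let all other values be 3. The whole set is 2-short, whereas $r=m-1$ on $\{1,\dots,m\}$. Thus shortness is not inherited by subsets.

**Proposition 2.** *For every dissimilarity $\delta$, there is a tie-free Euclidean distance $\delta'$ on $S$ whose $\ell$-short subsets are all $\ell$-short for $\delta$.*

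PROOF. Rank the pairs by nondecreasing value of $\delta$, and give the value $1+\varepsilon i$ to the pair of rank $i$. For small $\varepsilon>0$, these are the edge lengths of a slightly perturbed regular simplex. Each threshold graph of $\delta$ is a threshold graph of $\delta'$. □

**Proposition 3.** *If $\delta$ is tie-free, then $r(\delta)\le2\overline\lambda(\delta)+1$.*

PROOF. Let $\ell=\overline\lambda(\delta)$, and let $C$ be a component of $\Gamma_S(\alpha)$ with $|C|\ge2$. It was formed when a single edge $uv$, with $\delta(u,v)\le\alpha$, joined two components $A\ni u$ and $A'\ni v$. Since $A\in\mathcal H_\ell(\delta)$, each $x\in A$ satisfies $\delta_\ell(u,x)<\delta_\ell(u,v)\le\alpha$. The same holds for $A'$ and $v$. Hence $C$ has diameter at most $2\ell+1$ in $\Gamma_S(\alpha)$. □

## 3. Cells and supplies of cells

In this section and the next one, $\delta$ is tie-free, $k\ge1$ is fixed, and $\ell=14k-6$.

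**Definition 2.** Let $0\le j\le k$. A *$j$-cell* is a nonempty $\ell$-short set $Z$, endowed with a *level* $h(Z)\ge0$, such that some vertex of $\Gamma_Z(h(Z))$ is within distance $j$ of all the others. Two cells $Z,Z'$ are *apart* if
$$\delta(Z,Z')>\max\{h(Z),h(Z')\}.$$

Cells that are apart are disjoint. For $j<k$, every $j$-cell is also a $(j+1)$-cell. Given a family of cells, its *quotient graph* at level $\alpha$ has the cells as vertices, and joins $Z$ and $Z'$ iff $\delta(Z,Z')\le\alpha$.

**Proposition 4.** *Let $X$ be a union of $j$-cells which are pairwise apart. Assume that all components of all their quotient graphs have diameter at most $D$, where $2j(D+1)+D\le\ell$. Then $X$ is $\ell$-short.*

PROOF. Let $C$ be a component of $\Gamma_X(\alpha)$. If $C$ lies in one cell $Z$, it is a component of $\Gamma_Z(\alpha)$, and so has diameter at most $\ell$.

Otherwise, each cell $Z$ which meets $C$ is joined to another cell by an edge of $\Gamma_X(\alpha)$. Then $h(Z)<\alpha$, so that $\Gamma_Z(\alpha)$ is connected with diameter at most $2j$. Two elements of $C$ are thus joined by a path with at most $D$ edges between cells, and at most $2j$ edges in each of at most $D+1$ cells. □

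**Corollary 5.** *Let $j<k$, and let $R,H,Z_1,\dots,Z_p$ be $j$-cells which are pairwise apart, except that $R=H$ is allowed. If $\delta(H,Z_a)<\delta(Z_a,Z_b)$ whenever $a<b$, then the union of these cells is $\ell$-short.*

PROOF. Consider a quotient graph, and let $\mathcal N$ consist of $H$ and its neighbours. If $Z_aZ_b$ is an edge with $a<b$, then $Z_a\in\mathcal N$. So every edge has an extremity in $\mathcal N\cup\{R\}$.

Any two vertices of $\mathcal N$ are at distance at most 2. On a shortest path they therefore lie within three consecutive positions, and meet at most four edges. The vertex $R$ meets at most two edges. Proposition 4 applies with $D=6$, since $14j+6\le14k-8$. □

**Definition 3.** Let $Y\subseteq S$ and let $m\ge1$ be an integer. A family $\mathcal Z$ of $j$-cells contained in $Y$ is a *supply of order $j$ and mesh $m$ on $Y$* if:

(S$_1$) every subset of $Y$ of size at least $m$ contains a member of $\mathcal Z$;

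(S$_2$) for each $Z\in\mathcal Z$ there is a set $F(Z)$, with $Z\subseteq F(Z)\subseteq Y$ and $|F(Z)|\le m$, such that every member disjoint from $F(Z)$ is apart from $Z$.

A *root* of the supply is a $j$-cell which is apart from all its members.

Note that the members contained in a subset $Y'\subseteq Y$ form a supply on $Y'$, with the same order and mesh.

**Definition 4.** A pair of integers $(p,\rho)$, with $p\ge0$ and $\rho\ge1$, is *$j$-feasible* if the following holds. For every supply of order $j$ and mesh $m$ on a set of size at least $\rho m$, and every root $R$, there are exactly $p$ pairwise disjoint members whose union with $R$ is $\ell$-short.

Feasibility is preserved when $\rho$ increases.

**Proposition 6.** *The pair $(0,1)$ is $j$-feasible for every $j$, and $(2,2)$ is $k$-feasible.*

PROOF. The first assertion holds because $R$ is $\ell$-short. For the second, choose a member $Z_1$, and then a member $Z_2\subseteq Y\setminus F(Z_1)$. Proposition 4 applies to $R,Z_1,Z_2$ with $D=2$, since $6k+2\le\ell$. □

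## 4. From supplies of order $j$ to supplies of order $j+1$

The next proposition rests on an alternative. Either many cells surround a common cell as in Corollary 5, and we are done, or the cells can be grouped into larger ones which again form a supply. Each *element* of a larger cell is chosen close to one central cell. For this reason the radius grows by one at each stage, instead of being multiplied by a constant.

The alternative is in the spirit of the argument of Erdős and Hajnal [4]. Step 2 below is an ordinal analogue of Stone's lemma on nearest neighbours [12].

**Proposition 7.** *Let $j<k$. Assume that $(p,\rho)$ is $j$-feasible and that $(q,\sigma)$ is $(j+1)$-feasible, with $q\ge2$. Let $K=(p+1)q$. Then $(K,\,128\,\sigma^2K^5\rho)$ is $j$-feasible.*

PROOF. Let $\mathcal Z$ be a supply of order $j$ and mesh $m$ on $Y$, with root $R$. Set
$$u=\rho m,\qquad Q=8\sigma K^3,\qquad M=4Qu,\qquad m'=2K^2M.$$
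By restricting the supply, we may assume that
$$|Y|=128\,\sigma^2K^5\rho m=4\sigma K^2M=\frac{QM}{2K}.\tag{1}$$
Suppose, for a contradiction, that no $K$ pairwise disjoint members form an $\ell$-short set together with $R$.

For $Z\in\mathcal Z$, let $N(Z)$ be the set of the $M$ elements of $Y$ nearest to $Z$, and let $t(Z)$ be their largest dissimilarity to $Z$. Since $\delta$ is tie-free and $|Z|\le m<M$, we have
$$Z\subseteq N(Z)=\{v\in Y\mid\delta(Z,v)\le t(Z)\}.$$
As $M\ge2m$, the set $N(Z)\setminus F(Z)$ contains a member, which is apart from $Z$. Hence
$$h(Z)<t(Z).\tag{2}$$

*Step 1. There do not exist $H\in\mathcal Z\cup\{R\}$ and $Z_1,\dots,Z_K\in\mathcal Z$ such that:*

(a) *each $Z_a$ is apart from $H$ and satisfies $\delta(H,Z_a)\le t(Z_a)$;*

(b) *$Z_b$ is disjoint from $N(Z_a)\cup F(Z_a)$ whenever $a<b$.*

Indeed, such cells are pairwise apart, and $\delta(H,Z_a)\le t(Z_a)<\delta(Z_a,Z_b)$ for $a<b$. Take the members $Z_1,\dots,Z_K$ if $H=R$, and $H,Z_1,\dots,Z_{K-1}$ otherwise. By Corollary 5, their union with $R$ is $\ell$-short, contrary to our supposition.

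*Step 2. For each $H\in\mathcal Z\cup\{R\}$ there is a set $P(H)\subseteq Y$, with $|P(H)|\le2KM$, such that every member $Z$ disjoint from $P(H)$ satisfies $\delta(H,Z)>t(Z)$. Moreover, $N(H)\subseteq P(H)$ if $H\in\mathcal Z$.*

Start with $P=N(H)\cup F(H)$ if $H\in\mathcal Z$, and with $P=\varnothing$ if $H=R$. As long as some member $Z$ disjoint from $P$ satisfies $\delta(H,Z)\le t(Z)$, add $N(Z)\cup F(Z)$ to $P$. The members chosen satisfy (a) and (b), so there are fewer than $K$ of them. The final set has size at most $K(M+m)\le2KM$.

*Step 3. The larger cells.* Let $Y'=Y\setminus P(R)$. By (1), we have $|Y'|\ge\sigma m'$. Let $\mathcal Z'$ be the family of all $\ell$-short sets
$$I=Z_0\cup Z_1\cup\dots\cup Z_p\subseteq Y',$$
where the $Z_i$ are pairwise disjoint members of $\mathcal Z$ such that
$$I\subseteq N(Z_0)\qquad\text{and}\qquad t(Z_0)\le t(Z_i)\ \text{ for all } i.\tag{3}$$
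We fix one such representation for each $I$, and set $h(I)=t(Z_0)$. In $\Gamma_I(h(I))$, each element of $I\setminus Z_0$ has a neighbour in $Z_0$. By (2), it follows that $I$ is a $(j+1)$-cell.

Each $Z_i$ is apart from $R$ and disjoint from $P(R)$. Hence
$$\delta(R,Z_i)>\max\{h(R),t(Z_i)\}\ge\max\{h(R),h(I)\},$$
so that $R$ is apart from $I$.

Let $F'(I)=Y'\cap\bigcup_iP(Z_i)$. This set contains $I$, and its size is at most $2KM(p+1)\le m'$. If $I'=\bigcup_sZ'_s\in\mathcal Z'$ is disjoint from it, then Step 2 and (3) give, for all $i$ and $s$,
$$\delta(Z_i,Z'_s)>\max\{t(Z_i),t(Z'_s)\}\ge\max\{h(I),h(I')\}.$$
Thus $\mathcal Z'$ satisfies (S$_2$) with mesh $m'$.

*Step 4. The family $\mathcal Z'$ satisfies* (S$_1$) *with mesh $m'$.*

Suppose that $W_1\subseteq Y'$ has size at least $m'$ and contains no member of $\mathcal Z'$. For $a=1,\dots,Q$, choose a member $Z_a\subseteq W_a$ of $\mathcal Z$ which minimizes $t$, and set
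$$W_{a+1}=W_a\setminus\big(N(Z_a)\cup F(Z_a)\big).$$

We claim that $|N(Z_a)\cap W_a|<2u$ at each step. Otherwise, the set $(N(Z_a)\cap W_a)\setminus F(Z_a)$ has size at least $u=\rho m$, and $Z_a$ is a root of the supply restricted to it. As $(p,\rho)$ is $j$-feasible, this set contains $p$ pairwise disjoint members whose union with $Z_a$ is $\ell$-short. By the choice of $Z_a$, this union satisfies (3) with $Z_0=Z_a$. It is then a member of $\mathcal Z'$ contained in $W_1$, which is excluded.

Each step therefore removes fewer than $3u$ elements. Since $m'\ge3Qu$, we have $|W_a|\ge m$ for all $a\le Q$, so that all $Q$ choices can be made.

Let $V$ be the set of elements of $Y$ which belong to at least $K$ of the sets $N(Z_1),\dots,N(Z_Q)$. Counting incidences gives $QM\le Q|V|+K|Y|$. By (1), we deduce
$$|V|\ge M/2\ge2Qm.$$
Consequently $V\setminus\bigcup_aF(Z_a)$ contains a member $H$ of $\mathcal Z$, and $H$ is apart from every $Z_a$. Any element of $H$ lies in at least $K$ of the sets $N(Z_a)$. The corresponding members satisfy (a) and (b), which contradicts Step 1.

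*Conclusion.* The family $\mathcal Z'$ is a supply of order $j+1$ and mesh $m'$ on $Y'$, with root $R$, and $|Y'|\ge\sigma m'$. As $(q,\sigma)$ is $(j+1)$-feasible, $q$ pairwise disjoint members of $\mathcal Z'$ form an $\ell$-short set together with $R$. They consist of $(p+1)q=K$ pairwise disjoint members of $\mathcal Z$, which contradicts our supposition. □

**Theorem 8.** *For every $k\ge1$, every dissimilarity on $n\ge2$ objects has a $(14k-6)$-short subset $X$ such that*
$$\log|X|\ge4^{-k-2}(\log n)^{k/(k+1)}.$$

PROOF. By Proposition 2, we may assume that $\delta$ is tie-free. Let $\beta=(2^{-k-4}\log n)^{1/(k+1)}$. The required bound is at most $(\beta/2)^k$. If $\beta<2$, any two elements will do. So we assume that $b=\lfloor\beta\rfloor\ge2$.

Set $q_0=\sigma_0=2$, and
$$q_{i+1}=q_i+q_i^2+\dots+q_i^b,\qquad\sigma_{i+1}=\big(128\,\sigma_i^2\,q_{i+1}^5\big)^b.$$
We claim that $(q_i,\sigma_i)$ is $(k-i)$-feasible for $0\le i\le k$. For $i=0$, this is Proposition 6. To pass from $i$ to $i+1$, start from the pair $(0,1)$ and apply Proposition 7 $b$ times, always with $(q,\sigma)=(q_i,\sigma_i)$. The successive values of $K$ are $q_i,\ q_i+q_i^2,\ \dots,\ q_{i+1}$, and the claim follows.

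Since $q_i^b\le q_{i+1}\le2q_i^b$, we have
$$b^i\le\log q_i\le1+b+\dots+b^i\le2b^i.$$
It follows that
$$\log\sigma_{i+1}\le b\,(7+2\log\sigma_i+10b^{i+1})\le2b\log\sigma_i+14\,b^{i+2}.$$
By induction, $\log\sigma_i\le(2^{i+4}-14)\,b^{i+1}$. In particular $\log\sigma_k<2^{k+4}\beta^{k+1}=\log n$, so that $\sigma_k\le n-1$.

Choose $x\in S$. The singletons of $S\setminus\{x\}$, with level 0, form a supply of order 0 and mesh 1, and $\{x\}$ is a root. As $(q_k,\sigma_k)$ is 0-feasible, there is an $\ell$-short set $X$ with $\log|X|\ge\log q_k\ge b^k\ge(\beta/2)^k$. □

**Remark 2.** The proof shows that $X$ can be required to contain any prescribed object. The case $k=1$ already gives $2^{\sqrt{\log n}/64}$ objects with $r\le8$.

## 5. Dissimilarities whose $\ell$-short subsets are all small

We now let $\ell$ be arbitrary and argue by induction on it. The induction needs a relaxation of Definition 1 in which, as in [5, 6], paths may leave the subset.

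**Definition 5.** Let $\ell\ge0$. A subset $X$ is *weakly $\ell$-short* if, for all $\alpha$, any two elements connected in $\Gamma_X(\alpha)$ are at distance at most $\ell$ in $\Gamma_S(\alpha)$. We denote by $\omega_\ell(\delta)$ the largest value of $\log|X|$ over these subsets.

Every $\ell$-short set is weakly $\ell$-short. Moreover $\omega_0(\delta)=0$, and restricting $\delta$ to a subset does not increase $\omega_\ell$.

Our construction modifies the composition of metrics used in [2]. Some pairs are delayed, according to random labels taken in an expanding graph. The labels play the role of a disperser in the sense of [11].

**Notation 6.** Fix integers $\ell\ge1$, $\kappa\ge\max\{2,\ell\}$, $w\ge\kappa$ and $B\ge20\ell\kappa^2$. Set
$$L=3\kappa w+1,\qquad\Delta=2^L,\qquad\Lambda=\Delta^{3\ell+2}.$$

**Proposition 9.** *There is a graph $G$ on $\Lambda$ vertices with the following property. For any two vertex sets $A,A'$ of size at least $\Lambda/\Delta$, the set $A\times A'$ contains a pair at distance at most 1 and a pair at distance greater than $\ell$.*

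PROOF. Take each edge independently with probability $4\Delta^2/\Lambda$. The probability that some two disjoint sets of size at least $\Lambda/\Delta$ have no edge between them is at most $4^\Lambda e^{-4\Lambda}<1/2$. The probability that some degree is at least $\Delta^3$ is at most
$$\Lambda(4e/\Delta)^{\Delta^3}\le\Lambda\,2^{-\Delta^3}<1/2,$$
since $\log\Lambda\le5L^2<\Delta^3-1$. If neither event occurs, each ball of radius $\ell$ has at most $\Delta^{3\ell}<\Lambda/\Delta$ vertices, and the property holds. □

Let $V$ be a set of size $2^w$. For $0\le i\le B$, an *$i$-block* is the set of all words of $V^B$ with a given prefix of length $i$. The *children* of an $(i-1)$-block $\gamma$ are the $i$-blocks $\gamma v$ for $v\in V$.

Consider maps $f_1,\dots,f_B$ from $V^B$ to the vertices of $G$, and a subset $X\subseteq V^B$. A block $\gamma$ is *large* if $|X\cap\gamma|\ge\Lambda$. For $i\ge1$, an $i$-block $\gamma$ is *rich* if $|f_i(X\cap\gamma)|\ge\Lambda/\Delta$, and *poor* otherwise. Let $\nu_X(x)$ be the number of large poor blocks which contain $x$.

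**Proposition 10.** *The maps $f_i$ can be chosen so that $\sum_{x\in X}\nu_X(x)\le B|X|/\kappa$ for all $X\subseteq V^B$.*

PROOF. Choose all values $f_i(x)$ independently and uniformly. Fix $X$, of size $s\ge1$. A large block $\gamma$ is poor with probability at most
$$2^\Lambda\Delta^{-|X\cap\gamma|}\le2^{-3\kappa w|X\cap\gamma|}.$$
These events are independent, since distinct blocks involve disjoint sets of pairs $(i,x)$. Hence a given family of large blocks with $\sum|X\cap\gamma|>Bs/\kappa$ consists only of poor blocks with probability at most $2^{-3Bws}$.

There are at most $2^{Bws}$ choices of $X$, and at most $2^{Bs}$ families of blocks meeting $X$. So the probability of failure is at most $\sum_{s\ge1}2^{-Bws}<1$. □

**Proposition 11.** *Let $\delta$ be a dissimilarity on $V$ whose values on distinct elements are positive integers. There is a dissimilarity $\delta'$ of the same kind on $V^B$ such that*
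$$\frac{\omega_\ell(\delta')}{Bw}\le\frac{\omega_{\ell-1}(\delta)}{w}+\frac4\kappa.$$

PROOF. Let $T=1+\max\delta$, and take $G$ and the maps $f_i$ from Propositions 9 and 10. If the words $x$ and $y$ first differ at position $i$, set
$$\delta'(x,y)=(B-i)T+\begin{cases}\delta(x_i,y_i),&\text{if } f_i(x) \text{ and } f_i(y) \text{ are equal or adjacent in } G,\\ T,&\text{otherwise.}\end{cases}$$
Let $X$ be a nonempty weakly $\ell$-short set for $\delta'$, and write $\omega=\omega_{\ell-1}(\delta)$.

*Step 1. Each block has at most $2^\omega$ rich children.*

Let $\gamma$ be an $(i-1)$-block and $U=\{v\in V\mid\gamma v\text{ is rich}\}$. We show that $U$ is weakly $(\ell-1)$-short for $\delta$. Let $u\ne v$ be connected in $\Gamma_U(\alpha)$, where we may assume $\alpha<T$. The threshold graph of $\delta'$ at level $\alpha'=(B-i)T+\alpha$ has exactly two kinds of edges:

- the *inner* edges, which are all the pairs within an $i$-block;
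- the *crossing* edges $xy$, where $x$ and $y$ first differ at position $i$, $\delta(x_i,y_i)\le\alpha$, and $f_i(x),f_i(y)$ are equal or adjacent.

By Proposition 9, each edge $zz'$ of $\Gamma_U(\alpha)$ gives a crossing edge between $X\cap\gamma z$ and $X\cap\gamma z'$. Hence $X\cap\gamma u$ and $X\cap\gamma v$ lie in one component of $\Gamma_X(\alpha')$.

By Proposition 9 again, there are $x\in X\cap\gamma u$ and $y\in X\cap\gamma v$ such that $f_i(x)$ and $f_i(y)$ are at distance greater than $\ell$ in $G$. As $X$ is weakly $\ell$-short, a path of at most $\ell$ inner or crossing edges joins $x$ to $y$. These edges cannot all be crossing, since the labels would then be at distance at most $\ell$. So at most $\ell-1$ of them are crossing. Reading the $i$-th letters along the path, we see that $u$ and $v$ are at distance at most $\ell-1$ in $\Gamma_V(\alpha)$, as required.

*Step 2. Counting.*

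Consider the following random descent from the 0-block. From a large block, which is never a singleton, move to a child. By Step 1, this can be done so that each child has probability at least $2^{-w-1}$ and each rich child has probability at least $2^{-\omega-1}$. On reaching a block which is not large, output a uniform element of $X$ in it, if there is one.

Let $\pi(x)$ be the probability that $x\in X$ is output. Each of the at most $B$ moves towards $x$ enters a rich block, or enters a large poor block, or is the last move. Therefore
$$-\log\pi(x)\le B(\omega+1)+w\,(\nu_X(x)+1)+\log\Lambda.$$
Since $\sum_x\pi(x)\le1$, the mean of $-\log\pi(x)$ over $X$ is at least $\log|X|$. Moreover $\log\Lambda=(3\ell+2)L\le20\ell\kappa w$. Using Proposition 10, we obtain
$$\frac{\log|X|}{Bw}\le\frac\omega w+\frac1w+\frac1\kappa+\frac1B+\frac{20\ell\kappa}B\le\frac\omega w+\frac4\kappa.\qquad\square$$

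**Theorem 12.** *For all $\ell\ge1$ and $n\ge2$, there is a tie-free Euclidean distance on $n$ objects whose $\ell$-short subsets $X$ all satisfy*
$$\log|X|\le50\,\ell^{3/2}(\log n)^{1-1/(2\ell+1)}.$$

PROOF. Define $\kappa_0>0$ by $\kappa_0(20\ell\kappa_0^2)^\ell=\log n$. Then $\kappa_0\ge(\log n)^{1/(2\ell+1)}/\sqrt{20\ell}$. Since $4e\sqrt{20}<50$, it suffices to obtain $\log|X|\le4e\ell(\log n)/\kappa_0$. This is trivial if $\kappa_0<2\ell$.

Otherwise, let $\kappa=\lceil\kappa_0\rceil$ and $B=20\ell\kappa^2$. Start from $2^\kappa$ objects at mutual dissimilarity 1, and apply Proposition 11 successively for the path lengths $1,\dots,\ell$. We obtain a dissimilarity on $2^{\kappa B^\ell}\ge n$ objects such that
$$\omega_\ell\le4\ell B^\ell\le4\ell\,(1+1/\kappa_0)^{2\ell}\,\frac{\log n}{\kappa_0}\le4e\ell\,\frac{\log n}{\kappa_0}.$$
Restrict it to $n$ objects and apply Proposition 2. □

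**Corollary 13.** *Let $s_\ell(n)$ (resp. $\overline s_\ell(n)$) be the largest $s$ such that every dissimilarity on $n$ objects has a subset of size at least $s$ on which $r\le\ell$ (resp. $\overline\lambda\le\ell$). For each fixed $\ell\ge8$, as $n\to\infty$,*
$$1-\frac{14}{\ell+7}-o(1)\ \le\ \frac{\log\log s_\ell(n)}{\log\log n}\ \le\ \frac{\log\log\overline s_\ell(n)}{\log\log n}\ \le\ 1-\frac1{4\ell+3}+o(1).$$

PROOF. For the first inequality, apply Theorem 8 with $k=\lfloor(\ell+6)/14\rfloor$, noting that $k+1\ge(\ell+7)/14$. The second follows from Theorem 1 (ii). The third follows from Proposition 3 and from Theorem 12 applied with $2\ell+1$. □

## 6. Discussion

Every dissimilarity has a subset of size $\exp\big((\log n)^{1-O(1/\ell)}\big)$ on which the filtration of [3] reaches the single-link hierarchy within $\ell$ steps. The dissimilarity $\delta_\ell$, computed from the retained objects alone, is then an ultrametric. This size is optimal up to the constant in $O(1/\ell)$, even for Euclidean distances.

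For a metric, an $\ell$-short set is within a factor $\ell$ of its subdominant ultrametric, and subsets with such a bounded distortion can be found with polynomial size [2, 8]. Bounded chaining-length is therefore a much more demanding requirement than bounded distortion.

The following issues remain open.

1 – By Theorems 8 and 12, $\log s_\ell(n)$ lies between $(\log n)^{1-14/\ell}$ and $(\log n)^{1-1/(2\ell+1)}$, up to factors depending on $\ell$. We have not determined the exact exponent.

2 – When $\ell$ may grow with $n$, Theorem 8 gives subsets with $\log|X|\ge2^{-O(\sqrt{\log\log n})}\log n$ for $\ell=O(\sqrt{\log\log n})$, but it never gives polynomial size. By Theorem 12, polynomial size requires $\ell=\Omega(\log\log n/\log\log\log n)$. Is $\ell=O(\log\log n)$ sufficient, as it is when paths may go through discarded objects [5]?
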